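# EXACT CONDITIONS FOR A PONTRYAGIN PRINCIPLE IN SPACES OF BOUNDED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For the control system $Dx=m(x,u,z)$, with bounded states and data uniformly differentiable in $x$, the closed linear mappings $D$ that lead to a Pontryagin principle are characterized. Neither convexity nor a compact domain is assumed. Among problems whose linearization is surjective with finite-dimensional kernel, the principle holds at every strong minimum exactly when $D$ satisfies a needle condition, and the multiplier is always integrable exactly when $D$ is weak\* closed. The needle condition is then automatic for continuous states on a compact domain. For weak\* closed $D$ there are two further exact criteria. Green measures without atoms are the criterion for global minima under a contraction hypothesis. A halving condition is the criterion for convex state constraints with interior, under uniform surjectivity.

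## 1. Introduction

Consider the abstract control problem (ACP):

$$\mathrm{MIN}_{x,u}\ F(x,u):=\int_E f(x(z),u(z),z)\,dz\quad\text{subject to}$$
$$x\in X,\qquad (Dx)(z)=m(x(z),u(z),z),\qquad u(z)\in\Gamma(z).$$

Here $E\subset\mathbf R^r$, the space $X$ of bounded functions incorporates the boundary conditions, and $D$ is linear. When $D=d/dt$ on a compact interval, an optimal control minimizes the Hamiltonian $h:=f+\lambda m$ at almost every point, for a costate $\lambda$. For which $D$ does this remain true?

Craven [3, Theorem 1] obtained the principle when the objective is convex in $u$, the dynamics are linear in $u$, and $E$ is compact. For noncompact $E$ he assumed that a costate exists. His Theorem 4 removes convexity, on a compact domain, by means of an estimate $\|x-\bar x\|_\infty\le C\|u-\bar u\|_\delta$ with $\delta<2$.

Theorem 1 below replaces these restrictions by necessary and sufficient conditions on $D$ alone. Its constraint qualification is that the linearization be surjective with finite-dimensional kernel. An example shows that the restriction on the kernel cannot be dropped. One consequence is that, under this qualification, convexity is superfluous for *every* closed $D$ whose states are continuous on a compact domain. Theorem 2 allows finitely many side constraints and a Fredholm linearization, under a stronger condition which is only shown to be sufficient. Theorems 3 and 4 give the exact criteria for global minima of contractive problems and for state constraints. The three exact criteria are all different. The lemmas are proved in Section 6.

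The earlier results known to me give sufficient conditions. The extremal principle of Ioffe and Tikhomirov [5], carried to the half-line by Tauchnitz [15], assumes mixtures of controls that imitate convex combinations in norm. Other abstract theories are due to Yakubovich [17] and Matveev [7]. For PDEs such mixtures are usually built from Lyapunov's theorem and compactness [1, 6, 16]. The sufficiency half of Theorem 4 follows this method. Its necessity half shows where the method must stop, and Theorems 1–3 apply beyond that limit. Volterra operator equations, and pointwise estimates of their solutions, are studied by Sumin [14] and Chernov [2]; no Volterra property is needed here. The conditions on $D$ are modelled on narrow operators, whose relation to atomless representing measures is known on $L^1$ (see [9]). I have not found these characterizations of the Pontryagin principle elsewhere.

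## 2. Approach via needle variations

Let $E$ be a Borel set of positive measure, let $Y:=L^\infty(E,\mathbf R^n)$ with norm $\|\cdot\|$, and let $X$ be a subspace of $Y$. Sets are measurable, $|B|$ is Lebesgue measure, and the argument $z$ is often omitted. Assume throughout:

(a) $D:X\to Y$ is linear and closed, so that $X$ is complete in the graph norm; $f$ and $m$ are Borel, and $C^1$ in $x$; the sets $\Gamma(z)$ lie in a Euclidean space and have a Borel graph.

A *control* is a bounded measurable selection of $\Gamma$. A *process* is a pair $(x,u)$ satisfying the constraints, with $f(x,u)$ integrable. It is a *strong minimum* if it minimizes $F$ among processes whose states lie within some positive $\|\cdot\|$-distance of its own. Every global minimum is strong.

A bar denotes evaluation at the process $(\bar x,\bar u)$. The letter $a$ always denotes a bounded measurable matrix function. The hypotheses at $(\bar x,\bar u)$ are:

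(b) $\bar m,\bar m_x$ are bounded, $\bar f,\bar f_x$ are integrable, and for $|y|\le\rho$,
$$|m_x(\bar x+y,\bar u)-\bar m_x|\le\omega(|y|),\qquad |f_x(\bar x+y,\bar u)-\bar f_x|\le\psi\,\omega(|y|),$$
where $\rho>0$, $\psi\in L^1$, and $\omega$ is finite and nondecreasing with $\omega(0+)=0$;

(c) $L:=D-\bar m_x$ maps $X$ onto $Y$ and has finite-dimensional kernel.

By Yosida and Hewitt [18], each $\Lambda\in Y^*$ has a unique *density* $\lambda\in L^1$ in the following sense. There is an increasing sequence of sets, covering almost all of $E$, such that $\Lambda w=\int\lambda w$ whenever $w$ vanishes outside one of them. Call $\Lambda$ *integrable* if this formula holds for all $w$. *Pontryagin's principle* asserts that some $\Lambda$ and its density satisfy

$$\Lambda Ly=\int_E\bar f_x\,y\qquad(y\in X),\tag{1}$$
$$\bar u(z)\ \text{ minimizes }\ h=f(\bar x(z),\cdot,z)+\lambda(z)m(\bar x(z),\cdot,z)\ \text{ on }\Gamma(z),\ \text{ for almost all }z.\tag{2}$$

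For integrable $\Lambda$, (1) is the adjoint equation $D^*\lambda=\bar h_x$ together with its boundary conditions.

Define a seminorm on $Y$, depending only on $D$, by
$$[w]:=\inf_{y\in X}\big(\|y\|+\|Dy-w\|\big)\le\|w\|.$$
The *needle condition* and its stronger uniform version are:

(N) for every $e\in\mathbf R^n$ and $\epsilon>0$, every non-null set contains a non-null $B$ with $[1_Be]<\epsilon$;

(U) for every $\epsilon>0$, every non-null set contains a non-null $B$ such that $[w]<\epsilon$ whenever $|w|\le1_B$.

Call $D$ *weak\* closed* if its graph is weak\* closed in $Y\times Y$.

**Theorem 1.** *Let some $D-a$ be surjective with finite-dimensional kernel. Consider all strong minima satisfying (b) and (c), of all problems (ACP) with this $D$. At each of them, (1) has exactly one solution $\Lambda$. Moreover:*

*(i) Pontryagin's principle holds at all of them if and only if $D$ satisfies (N);*

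*(ii) $\Lambda$ is integrable at all of them if and only if $D$ is weak\* closed.*

Condition (N) supplies no rate relating $[1_Be]$ to $|B|$, and it need not pass to subsets of $B$. The proof therefore solves the state equation in a weighted supremum norm, and estimates the remainders in a separate norm of $L^1$ type.

The lemmas are stated so as to serve for side constraints too. Let $L$ be Fredholm. Choose a bounded projection $\pi$ of $Y$ onto $\ker L$, and a bounded finite-rank projection $Q$ with kernel $L(X)$. There is then a bounded $G:Y\to X$ with $LG=I-Q$ and $GL=I-\pi$. For some constant $c$,

$$\|Gw\|\le c[w],\qquad [w]\le c(\|Gw\|+\|Qw\|).\tag{3}$$

The first inequality follows from $Gw=(I-\pi)y+G(\bar m_xy+w-Dy)$ for $y\in X$. The second follows by taking $y=Gw$.

Consider functionals
$$F_i(x,u)=\int_E f_i(x,u)+\varphi_i(Jx)\qquad(0\le i\le q).$$
Here each $f_i$ satisfies (a) and (b), $J$ is a bounded linear map from $Y$ to a Euclidean space, and $\varphi_i\in C^1$. Let $F_i'$ be the derivative in $x$ at $(\bar x,\bar u)$, and put $\Lambda_i:=F_i'G$. Let $\Lambda_{q+1},\dots,\Lambda_s$ be a basis of the functionals vanishing on $L(X)$, and put $f_i=0$, $F_i'=0$ for $i>q$. Write $\lambda_i$ for the density of $\Lambda_i$, and $F':=(F_i')_{i=0}^s$.

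For a control $v$, let $u_B$ equal $v$ on $B$ and $\bar u$ elsewhere. Put $\Delta m:=m(\bar x,v)-\bar m$, define $\Delta f_i$ likewise, and set
$$g^v:=(\Delta f_i+\lambda_i\Delta m)_{i=0}^s.$$

**Lemma 1: Integrable multiplier.** *Let $D$ be weak\* closed, and let the range of $D-a$ have finite codimension. If $\Lambda\in Y^*$, $g\in L^1$, and $\Lambda(D-a)y=\int gy$ on $X$, then $\Lambda$ is integrable.*

**Lemma 2: Majorant.** *There is a positive operator $K$ on $L^\infty(E)$ with $|Gw|\le K|w|$ for all $w\in Y$. Under (N), $K$ can be chosen so that, for every $\epsilon>0$, every non-null set contains a non-null $A$ with $K1_A\le\epsilon$ on $A$. Under (U), the last inequality can be obtained on all of $E$.*

**Lemma 3: Needle variation.** *Assume (b), with $L$ Fredholm, and fix $K$ and a control $v$. There are sets $E_1\subset E_2\subset\cdots$ of finite measure, covering almost all of $E$, with $|\Delta m|\le M$ on $E_M$, such that for every $M$ and $\eta>0$ some $\sigma>0$ has the following property.*

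*Let $A\subset E_M$ satisfy $K1_A\le1/(4M)$ on $A$. To all $k\in\ker L$ and $B\subset A$ with $\|k\|+\|G(1_B\Delta m)\|\le\sigma$ there correspond $y\in X$, with $\|y\|\le\eta$, and $W(k,B)\in\mathbf R^{s+1}$, such that:*

*(i) $W_i=F_i(\bar x+y,u_B)-F_i(\bar x,\bar u)$ for $i\le q$, and $(\bar x+y,u_B)$ solves the state equation if $W_i=0$ for all $i>q$;*

*(ii) $|W-F'k-\int_Bg^v|\le\eta(\|k\|+|B|)$;*

*(iii) $W$ is continuous for the distance $\|k-k'\|+|B\triangle B'|$.*

*Proof of Theorem 1.* Take $q=s=0$ and $F_0=F$. Throughout, $\eta$ is smaller than the radius of the strong minimum. Lemma 3 with $A=\emptyset$ gives $F'k\ge-\eta\|k\|$ for small $k\in\ker L$. Thus $F'$ vanishes on $\ker L$, and $\Lambda:=F'G$ satisfies $\Lambda L=F'(I-\pi)=F'$. It is unique because $L$ is surjective.

Assume (N), and suppose that (2) fails on a non-null set. The measurable selection theorem, followed by restriction to a set where the selection is bounded, gives a control $v$ and $\eta>0$ with $g^v\le-2\eta$ on a non-null set. By Lemma 2, for some $M$ this set contains a non-null $A\subset E_M$ with $K1_A\le1/(4M)$ on $A$. Take $\sigma$ from Lemma 3.

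Given $\epsilon>0$, the function $\Delta m$ is within $\epsilon$ of a constant vector on some non-null part of $A$. So (N) gives a non-null $B\subset A$ with $[1_B\Delta m]<2\epsilon$. For small $\epsilon$, (3) shows that Lemma 3 applies with $k=0$. It yields a process with $W_0\le-\eta|B|<0$, a contradiction.

Conversely, suppose that $[1_Be]\ge\epsilon$ for all non-null subsets $B$ of a set $A$, which may be taken with $0<|A|<\infty$. Set
$$m=ax+u1_Ae,\qquad f=-u1_A,\qquad\Gamma=\{0,1\}.$$
If a process has nonzero cost, then $B=A\cap\{u=1\}$ is non-null, and $\epsilon\le[1_Be]\le(1+\|a\|)\|x\|$. Hence $(0,0)$ is a strong minimum. Its multiplier is $0$, and (2) fails on $A$. This proves (i).

Sufficiency in (ii) is Lemma 1. For necessity, put $L=D-a$, and let $g\in L^1$ annihilate $\ker L$. Then $0$ minimizes $\int gx$ subject to $Dx=ax$, so its multiplier $w\mapsto\int gGw$ is weak\* continuous. If a net $(y_\iota,Ly_\iota)$ tends weak\* to $(y,w)$, it follows that $\int gy=\int gGw$ for all such $g$. Since $\ker L$ is finite-dimensional, $y-Gw\in\ker L$. Thus $y\in X$ and $Ly=w$. So $L$ is weak\* closed, and therefore so is $D$. □

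**Theorem 2.** *Let $(\bar x,\bar u)$ be a strong minimum of $F_0$, subject to the constraints of (ACP) and to $F_i\le0$ $(1\le i\le q')$, $F_i=0$ $(q'<i\le q)$. Assume (U) and (b), and let $L$ be Fredholm. Then there are $(\alpha_0,\dots,\alpha_q)$ and $\Lambda\in Y^*$, not both zero, such that*
$$\alpha_0,\dots,\alpha_{q'}\ge0,\qquad\alpha_iF_i(\bar x,\bar u)=0\ \ (i\ge1),\qquad\Lambda L=\sum\alpha_iF_i'\ \text{ on }X,$$
*and (2) holds with $f=\sum\alpha_if_i$. If $D$ is weak\* closed and the $\varphi_i$ vanish, then $\Lambda$ is integrable.*

*Proof.* Let $\mathcal R$ consist of those $b\in\mathbf R^{s+1}$ with $b_i\ge0$ for $i=0$ and for the active inequalities, and $b_i=0$ for $i>q'$. Let $\mathcal C$ be the convex cone generated by $\mathcal R$, by $F'(\ker L)$, and by the essential ranges of all the $g^v$.

If $\mathcal C\ne\mathbf R^{s+1}$, some $\alpha\ne0$ is nonnegative on $\mathcal C$. Put $\Lambda=\sum_{i=0}^s\alpha_i\Lambda_i$. The three kinds of generators give, respectively, the sign and slackness conditions, the adjoint equation, and $\alpha\cdot g^v\ge0$ almost everywhere. The last implies (2) by measurable selection. If $\alpha_0=\dots=\alpha_q=0$, then $\Lambda\ne0$ because $\Lambda_{q+1},\dots,\Lambda_s$ are independent. Lemma 1 gives the final assertion.

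Suppose instead that $\mathcal C=\mathbf R^{s+1}$. Represent each coordinate vector and its negative by generators, and combine these representations with the coefficients $\xi_i^\pm$. This gives
$$\xi=F'k(\xi)+\sum_jt_j(\xi)\gamma_j+b(\xi),\qquad\|k(\xi)\|+\sum_jt_j(\xi)\le C|\xi|.$$
Here $k(\xi)\in\ker L$, $t_j(\xi)\ge0$ and $b(\xi)\in\mathcal R$ are continuous in $\xi$, and each of the finitely many $\gamma_j$ is an essential value of some $g^{v_j}$.

Fix $\eta\le1/(4C)$ smaller than the radius of the minimum. Choose disjoint non-null sets $A_j$ on which $|g^{v_j}-\gamma_j|\le\eta$. Let $v=v_j$ on $A_j$ and $v=\bar u$ elsewhere. Choose $M$ with every $A_j\cap E_M$ non-null, and take $\sigma$ from Lemma 3. By Lemma 2, the $A_j$ can be shrunk so that their union $A$ lies in $E_M$ and
$$\|K1_A\|\le\min\{1/(4M),\ \sigma/(2M)\}.$$
Then $\|G(1_B\Delta m)\|\le\sigma/2$ for every $B\subset A$.

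Take nested sets $B_j(t)\subset A_j$ of measure $t$. For small $\xi$ the map
$$V(\xi):=W\Big(k(\xi),\bigcup_jB_j(t_j(\xi))\Big)+b(\xi)$$
is defined and continuous, and $|V(\xi)-\xi|\le2\eta C|\xi|\le|\xi|/2$. For small $\tau>0$, apply Brouwer's theorem to $\xi\mapsto\xi-V(\xi)-(\tau,0,\dots,0)$ on the ball of radius $2\tau$. It gives a point at which $W=-(\tau,0,\dots,0)-b(\xi)$. Since $W=O(\tau)$, the inactive inequalities persist. The resulting process is feasible and has smaller cost, a contradiction. □

## 3. Continuous states and unbounded domains

**Corollary 1.** *If some $D-a$ is Fredholm and $X$ is separable in the norm $\|\cdot\|$, then (U) holds. In particular, if $E$ is compact and the states are continuous, then (a), (b) and (c) alone imply Pontryagin's principle at a strong minimum.*

*Proof.* If (U) fails, there are $\epsilon>0$, disjoint sets $B_j$, and functions with $|w_j|\le1_{B_j}$ and $[w_j]\ge\epsilon$. The operator
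$$\xi\mapsto\Big(G\sum\xi_jw_j,\ Q\sum\xi_jw_j\Big),$$
with sums taken pointwise, is bounded on $\ell^\infty$ and has separable range. By (3), its values at the unit vectors are bounded away from zero. Rosenthal's theorem [10] says that an operator on $\ell^\infty$ with this last property is an isomorphism on some copy of $\ell^\infty$. This contradicts separability. □

On an unbounded domain, (U) can often be checked without knowing the Green operator.

For $D=d/dt$ on $[0,\infty)$, with $x(0)=0$, the function $y(t)=\int_0^te^{\tau-t}w(\tau)\,d\tau$ shows that $[w]\le2\|w\|_1$. This $D$ is weak\* closed. Under (b) and (c), both $\lambda$ and $\dot\lambda=-\bar h_x$ are therefore integrable, so $\lambda(t)\to0$. The strict minimum and truncation hypotheses of [3, Theorem 3] are not needed.

For the Laplacian on any open set, suppose that $X$ contains the compactly supported $C^1$ functions with bounded Laplacian. Let $B$ lie in a fixed closed ball in $E$, and let $|w|\le1_B$. Take for $y$ the Newtonian potential of $w$, multiplied by a fixed cutoff equal to $1$ near the ball. On the support of the cutoff, the potential and its gradient tend uniformly to zero with $|B|$. So (U) holds, whatever the boundary conditions.

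**Remark.** Surjectivity cannot replace (c) in Theorem 1. On $[0,1]$, let $(r_j)$ be the Rademacher functions and $(b_j)$ an orthonormal basis of $L^2$. Put $Dx=\sum\langle x,r_j\rangle b_j$, on those bounded $x$ for which this sum is bounded. This $D$ is weak\* closed. By the dual form of Khintchine's inequality, every $w\in Y$ equals $Dx$ with $\|x\|\le C\|w\|_2$. So $D$ is surjective and satisfies (U). By Bessel's inequality, $(0,0)$ minimizes $\int(x^2-u)$ subject to $Dx=u\in\{0,1\}$. Its multiplier is $0$, and (2) fails.

In the convex case, the argument of [3] needs neither (N) nor a restriction on the kernel. If $D$ is weak\* closed and $L$ is surjective, Lemma 1 supplies the costate assumed there for noncompact $E$.

## 4. Global minima and Green measures

In this section $D$ is weak\* closed, $D-a$ is bijective, and $G:=(D-a)^{-1}$. By Lemma 1, $G$ is the adjoint of an operator on $L^1$. Its entries are thus differences of positive weak\* continuous operators, so $Gw_j\to0$ almost everywhere whenever $w_j\to0$ boundedly almost everywhere. By Sourour [13], operators with this property are represented by measures:
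$$(Gw)(z)=\int_E\nu_z(d\zeta)\,w(\zeta).$$
The *Green measures* $\nu_z$ are matrices of finite Borel measures, depending measurably on $z$. If $|\nu_z|$ is the sum of the variations of the entries, then $(Tg)(z):=\int g\,d|\nu_z|$ is a bounded positive operator on $L^\infty(E)$. The contraction hypothesis is:

(d) $|m_x-a|\le\ell$ for all values of the arguments, where $\ell T$ has spectral radius less than $1$; and (b) holds for every $\rho$, with $\psi,\omega$ depending on $\rho$.

If $T$ is quasinilpotent, as for the usual Volterra equations, any $\ell$ is allowed.

**Theorem 3.** *Let $D$ be weak\* closed and $D-a$ bijective. Pontryagin's principle holds at every global minimum satisfying (d), of every problem (ACP) with this $D$, if and only if $\nu_z$ has no atoms for almost all $z$. The multiplier is integrable.*

*Proof.* Put $R:=\sum_{j\ge0}\ell^jT^{j+1}$. A Neumann series shows that $L=(D-a)(I-G(\bar m_x-a))$ is bijective. So (1) has a solution, which is integrable by Lemma 1.

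Suppose that the Green measures are atomless, and redefine them as zero on the exceptional null set. Mixtures and sums of atomless measures are atomless. Hence the measures representing $R$ are atomless too.

If (2) fails, there are a control $v$ and a bounded non-null $A$ on which $\Delta f+\lambda\Delta m\le-\gamma<0$ and $|\Delta m|\le M$. For $B\subset A$, successive approximation from $0$ solves
$$y_B=G\big(m(\bar x+y_B,u_B)-\bar m-ay_B\big),\qquad|y_B|\le MR1_B.$$
Put $\rho=M\|R\|$. Shrink $A$ so that $\lambda$, $\Delta f$ and $f_x(\bar x+y,v)-f_x(\bar x+y,\bar u)$ are bounded on it, uniformly for $|y|\le\rho$. Then $(\bar x+y_B,u_B)$ is a process. By (1) and (b),
$$\begin{aligned}0&\le F(\bar x+y_B,u_B)-F(\bar x,\bar u)=\int_E\big(h(\bar x+y_B,u_B)-\bar h-\bar h_xy_B\big)\\&\le-\gamma|B|+C\int_B|y_B|+\int_E(\psi+|\lambda|)\,\omega(|y_B|)\,|y_B|.\end{aligned}$$

Sum this over the pieces $B$ cut from $A$ by the dyadic cubes of generation $j$. Put $\delta_j:=\max_BMR1_B\le\rho$. Since $\sum_B|y_B|\le MR1_A\le\rho$,
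$$\gamma|A|\le C\int_A\delta_j+\rho\int_E(\psi+|\lambda|)\,\omega(\delta_j).$$
Absence of atoms gives $\delta_j\to0$ almost everywhere. Dominated convergence now gives a contradiction.

Conversely, suppose that atoms occur for a non-null set of $z$. The function $(z,\zeta)\mapsto\nu_z(\{\zeta\})$ is measurable, being the limit of the masses of the dyadic cubes containing $\zeta$. So an atom $\zeta(z)$ can be selected measurably. By countability, there are a coordinate vector $e$, a number $c>0$, a dyadic cube $I$, and a set $Z$ with $0<|Z|<\infty$, such that for $z\in Z$,
$$\zeta(z)\in I,\qquad|\nu_z(\{\zeta(z)\})e|\ge2c,\qquad|\nu_z|(I\setminus\{\zeta(z)\})\le c.$$
A given null set is $|\nu_z|$-null for almost all $z$. Hence the image under $\zeta(\cdot)$ of Lebesgue measure on $Z$ has a density $\theta\ge0$, with $\int\theta=|Z|$. Set
$$m=ax+u1_Ie,\qquad f=1_Z|x|^2-c^2\theta u,\qquad\Gamma=\{0,1\}.$$
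Every process has $|x(z)|^2\ge c^2u(\zeta(z))$ almost everywhere on $Z$, and so $F\ge0$. Thus $(0,0)$ is a global minimum, satisfying (d) with $\ell=0$. Its multiplier is $0$, and (2) fails where $\theta>0$. □

**Corollary 2.** *In Theorem 3, let $E$ be open and $C_c^\infty\subset X$. Suppose that $D=\sum_{|\beta|\le d}A_\beta(z)\partial^\beta$ on $C_c^\infty$, with $d\ge1$ and locally bounded Borel coefficients. Suppose also that the columns of the matrices $A_\beta(z)$, $|\beta|=d$, together span $\mathbf R^n$ at every $z$. Then Pontryagin's principle holds at every global minimum satisfying (d).*

*Proof.* For almost all $z$, the identity $\int\nu_z(d\zeta)\,((D-a)\varphi)(\zeta)=\varphi(z)$ holds for a countable dense family of test functions, and hence for all of them. Fix $\zeta_0\in E$, $e\in\mathbf R^n$ and $|\beta|=d$. Take
$$\varphi(\zeta)=\frac{(\zeta-\zeta_0)^\beta}{\beta!}\,\chi\Big(\frac{\zeta-\zeta_0}{\delta}\Big)e,$$
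where $\chi$ is a test function equal to $1$ near $0$. As $\delta\to0$, $\varphi\to0$ uniformly, and $(D-a)\varphi\to1_{\{\zeta_0\}}A_\beta(\zeta_0)e$ boundedly and pointwise. Thus $\nu_z(\{\zeta_0\})A_\beta(\zeta_0)=0$ for all $|\beta|=d$, and so $\nu_z(\{\zeta_0\})=0$. □

No assumption is made here on the type of the differential system.

**Corollary 3.** *Let $E=\mathbf R^r$, and let $(D-a)^{-1}$ be convolution with a finite matrix measure $\nu$. If $\nu$ has no atoms, then (U) holds, so that Theorems 1 and 2 give the principle without hypothesis (d). If $\nu$ has an atom, the principle fails at a global minimum of some problem satisfying (b) and (c).*

*Proof.* Convolution is weak\* continuous, so $D$ is weak\* closed. If $\nu$ has no atoms, then $\sup_z|\nu|(z-B)\to0$ as the diameter of $B$ tends to $0$, and (3) gives (U). Otherwise apply Theorem 3. □

For the damped wave operator $(\partial_t+1)^2-\nabla^2$ on $\mathbf R^{1+3}$, the measure $\nu$ is finite, atomless, and carried by the light cone. So Theorems 1 and 2 apply. Because $\nu$ is singular, no estimate $\|x\|_\infty\le C\|Dx\|_\delta$ holds with $\delta$ finite.

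Next, let $-D$ be the weak\* generator of a symmetric pure-jump Lévy process with laws $\mu_t$. For $a=-1$, the Green measure is $\nu=\int_0^\infty e^{-t}\mu_t\,dt$. The laws $\mu_t$ are atomless if the Lévy measure is infinite [12, Theorem 27.4], and have an atom at $0$ otherwise. So the principle holds for all the minima of Theorem 1 exactly when the Lévy measure is infinite.

## 5. State constraints

Adjoin to (ACP) the constraint $x\in\Omega$, where $\Omega\subset Y$ is closed and convex with nonempty interior. Write $F'y=\int\bar f_xy$. The *constrained principle* asserts that there are $\alpha\ge0$ and $\Theta,\Lambda\in Y^*$, with $(\alpha,\Theta)\ne0$, such that
$$\Theta(\Omega-\bar x)\le0,\qquad\Lambda L=\alpha F'+\Theta\ \text{ on }X,\qquad\alpha\int_E\Delta f+\Lambda\Delta m\ge0\ \text{ for every control }v.\tag{4}$$
This implies (2), with $\alpha f$ for $f$, although $\Lambda$ need not be integrable. In place of (b) and (c), assume:

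(e) for each control $v$, (b) holds with $v$ in place of $\bar u$; and there is a constant $c$ such that, for all $B\subset E$ and $w\in Y$, the equation $L_By:=Dy-m_x(\bar x,u_B)y=w$ has a solution with $\|y\|\le c\|w\|$.

If $m_x$ does not depend on $u$, the second part says only that $L$ is surjective. The kernel is unrestricted. The *halving condition* is:

(H) for every $e\in\mathbf R^n$, $A\subset E$ and $\epsilon>0$, some $B\subset A$ satisfies $[(1_B-\frac121_A)e]<\epsilon$.

**Lemma 4: Mixing.** *Assume (H). For $w\in Y$, $g\in L^1(E)$, $t=2^{-j}$ and $\epsilon>0$, there is a set $B$ with $[(1_B-t)w]+|\int(1_B-t)g|<\epsilon$.*

**Theorem 4.** *Let $D$ be weak\* closed, with some $D-a$ surjective. The constrained principle holds at every strong minimum satisfying (e), of every such state-constrained problem, if and only if $D$ satisfies (H).*

*Proof.* Assume (H). Writing $w=L_By+(m_x(\bar x,u_B)y+w-Dy)$ and using (e) gives the following, with $C$ independent of $B$:
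$$[w]<\epsilon\quad\Longrightarrow\quad L_By=w\ \text{ for some }y\text{ with }\|y\|\le C\epsilon.\tag{5}$$
Define
$$\mathcal W:=\Big\{\Big(F'y+\int\Delta f,\ y\Big):v\text{ a control},\ Ly=\Delta m\Big\},\qquad\mathcal O:=(-\infty,0)\times(\operatorname{int}\Omega-\bar x).$$
Given two controls, apply Lemma 4 with $t=\frac12$ to the differences of their $\Delta m$ and of their $\Delta f$, and switch between the controls on the resulting set. By (5) for $L$, the midpoint of any two points of $\mathcal W$ lies in $\overline{\mathcal W}$. So $\overline{\mathcal W}$ is convex.

Suppose that $(v,y)$ gives a point $(-\gamma,y)$ of $\mathcal W\cap\mathcal O$. For $t=2^{-j}\to0$, put
$$x_t=\bar x+ty,\qquad w_t=m(x_t,v)-m(x_t,\bar u),\qquad g_t=f(x_t,v)-f(x_t,\bar u).$$
Choose $B$ by Lemma 4 for $w_t$ and $g_t$, with $\epsilon=t^2$. Since $\|Dx_t-m(x_t,\bar u)-tw_t\|=o(t)$, the residual $P(x):=Dx-m(x,u_B)$ satisfies $[P(x_t)]=o(t)$.

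Starting at $x_t$, repeatedly add to the current point $x$ a solution $y'$ of $L_By'=-P(x)$. By (5), the first correction can be taken of norm $o(t)$. While the iterates stay within $\delta$ of $\bar x$, the residual after a correction $y'$ has norm at most $\omega(\delta)\|y'\|$. Fix $\delta$ with $c\,\omega(\delta)\le\frac12$. Each later correction can then be taken at most half as large as its predecessor, so for small $t$ the iterates do stay within $\delta$ of $\bar x$. Since $D$ is closed, they converge to an $x\in X$ with $P(x)=0$ and $\|x-x_t\|=o(t)$.

For small $t$ this $x$ lies in $\Omega$, because $\bar x+y\in\operatorname{int}\Omega$. Also
$$F(x,u_B)=F(x_t,\bar u)+\int_Bg_t+o(t)=F(\bar x,\bar u)-\gamma t+o(t),$$
which contradicts the minimum.

So some $(\alpha,\Theta)\ne0$ separates $\overline{\mathcal W}$ from the open set $\mathcal O$. Both closures contain $0$, so it may be taken nonnegative on $\mathcal W$ and nonpositive on $\mathcal O$. The choice $v=\bar u$ shows that $\alpha F'+\Theta$ vanishes on $\ker L$. It therefore equals $\Lambda L$ for some $\Lambda\in Y^*$, and (4) follows.

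Conversely, assume that the principle always holds, and fix $e$, $A$ and $\epsilon$. Put $L=D-a$, solve $Lx_*=\frac121_Ae$, and choose $\psi>0$ with $\int\psi=\epsilon$. Consider the pairs $(x,u)$ with $Lx=u1_Ae$ and $u(z)\in\{0,1\}$. Because $D$ is weak\* closed, they form a complete metric space for the distance $\|x-x'\|+\int\psi|u-u'|$. Ekeland's principle [4] gives a pair $(\bar x,\bar u)$ such that, for all pairs,
$$\|x-x_*\|+\tfrac14\|x-\bar x\|+\tfrac14\int\psi|u-\bar u|\ \ge\ \|\bar x-x_*\|=:\beta.\tag{6}$$

Suppose that $\beta>\epsilon$. Take for $\Omega$ the petal of Penot [8],
$$\Omega:=\{x\in Y:\|x-x_*\|+\tfrac12\|x-\bar x\|\le\beta\}.$$
It contains $\bar x$, and has $x_*$ as an interior point. By (6), every pair with $x\in\Omega$ satisfies $\|x-\bar x\|\le\int\psi|u-\bar u|$. Choose $g$ with $\|g\|_1\le1$ and $\int g(x_*-\bar x)\ge\beta/2$. Then $(\bar x,\bar u)$ is a global minimum, under the constraint $x\in\Omega$, for
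$$f=\psi|u-\bar u|-g(x-\bar x),$$
and (e) holds. Averaging the last inequality in (4) over $v\equiv0$ and $v\equiv1$ gives
$$0\le\frac{\alpha\epsilon}2+\Lambda L(x_*-\bar x)\le\frac{\alpha(\epsilon-\beta)}2+\Theta(x_*-\bar x).$$
Both terms on the right are nonpositive. They both vanish only if $\alpha=0$ and $\Theta=0$, which is excluded. Hence $\beta\le\epsilon$, and
$$[(\bar u-\tfrac12)1_Ae]=[L(\bar x-x_*)]\le(1+\|a\|)\epsilon.$$
This proves (H). □

**Remark.** When $D$ is weak\* closed and $D-a$ is bijective,
$$\text{(H)}\ \Longrightarrow\ \text{(N)}\ \Longrightarrow\ \text{atomless Green measures}.$$
The first implication is Lemma 4 with $w=1_Ae$ and $g=1_A$, for $|A|$ finite and $t$ small. The second follows from Theorems 1 and 3. Neither can be reversed, as two examples show. In each, $D=G^{-1}$ for an injective weak\* continuous $G$.

First, let $G$ be the restriction to $L^\infty$ of a linear isometry of $L^1[0,1]$ into $C[0,1]$. Corollary 1 gives (U), while $\|w\|_1=\|Gw\|\le c[w]$ excludes (H). So Theorems 1 and 2 apply, although mixtures of controls cannot approximate convex combinations of states in norm.

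Second, on $[0,2]$ let
$$(Gw)(z)=\int_0^zw+\sum_j1_{Z_j}(z)\,\frac1{|I_j|}\int_{I_j}w,$$
where the $I_j$ are the dyadic intervals of $[0,1]$ and the $Z_j$ are disjoint intervals in $[1,2]$. The Green measures are atomless. But $\|G1_B\|\ge1$ for every non-null $B\subset[0,1]$, by the density theorem, so (N) fails.

## 6. Proofs of Lemmas

*Proof of Lemma 1.* Let $Z$ be a finite-dimensional complement of the range of $D-a$. By the open mapping theorem, there is a $c$ such that every $w$ in the unit ball equals $(D-a)y+w'$, with $y\in X$, $w'\in Z$ and $\|y\|,\|w'\|\le c$. The set of all such triples $(y,w',w)$ which also satisfy $\int gy+\Lambda w'=0$ is bounded and weak\* closed, hence weak\* compact. Its projection on the last coordinate is the unit ball of $\ker\Lambda$. By the Krein–Šmulian theorem, $\Lambda$ is weak\* continuous. □

*Proof of Lemma 2.* Every bounded operator on $L^\infty(E)$ is order bounded. So each entry of $G$ is a difference $G_{ij}^+-G_{ij}^-$ of positive operators, and the Riesz–Kantorovich formula gives
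$$G_{ij}^\pm1_B=\sup\{\pm G_{ij}g:0\le g\le1_B\}.\tag{7}$$
The sum of these $2n^2$ positive operators is a majorant of $G$.

Now assume (N). The diagonal of each of these operators $T$ is removed by Schep's construction [11]. For a finite partition $\mathcal P$ of $E$, the function $\sum_{P\in\mathcal P}1_PT1_P$ decreases under refinement. Let $d_T$ be its essential infimum over all partitions. It is an almost everywhere limit along a refining sequence $\mathcal P_j$, and one sequence can serve for all the $T$.

For every $B$ we have $T1_B\ge1_BT1_B\ge d_T1_B$. Hence $T-d_T$ is positive, where $d_T$ acts by multiplication. Put $K:=\sum_T(T-d_T)$, and let $d$ be the matrix with entries $d_{G_{ij}^+}-d_{G_{ij}^-}$. Then
$$|Gw-dw|\le K|w|,\qquad\sum_{P\in\mathcal P_j}1_PK1_P\to0\ \text{ almost everywhere}.$$
Given a non-null $A_0$ and $\epsilon>0$, some set $A=A_0\cap P\cap\{K1_P\le\epsilon\}$ is therefore non-null. It satisfies $K1_A\le\epsilon$ on $A$.

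It remains to show that $d=0$. Otherwise $|de|\ge2\epsilon$ on some non-null $A_0$, for a unit vector $e$ and some $\epsilon>0$. Choose $A\subset A_0$ as above. Every non-null $B\subset A$ then has $|G(1_Be)|\ge\epsilon$ on $B$. This contradicts (N) and (3).

Under (U), (3) and (7) show that every non-null set contains a non-null $A$ with $\|K1_A\|$ as small as desired. □

*Proof of Lemma 3.* Take $\rho,\psi,\omega$ common to all the $f_i$. Enlarge them so that $\psi\ge e^{-|z|}+\sum_i|\bar f_{i,x}|$ and $|\varphi_i'(J(\bar x+y))-\varphi_i'(J\bar x)|\le\omega(\|y\|)$ for $\|y\|\le\rho$.

*The sets $E_M$.* Add to $g\mapsto\int\psi g$ the moduli of the scalar components of $J$ and of all the $\Lambda_i$. This gives a positive functional $\Psi_0$ on $L^\infty(E)$. Put $\kappa=2\|K\|+1$ and, as in the Rubio de Francia iteration, $\Psi:=\sum_{j\ge0}\kappa^{-j}\Psi_0K^j$. Then
$$\Psi K\le\kappa\Psi,\qquad\max\Big\{|\Lambda_iw|,\ |Jw|,\ \int\psi|w|\Big\}\le\Psi|w|.$$
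By the Yosida–Hewitt decomposition of $\Psi$, there are increasing sets $E_M\subset\{|z|\le M\}$, covering almost all of $E$, with two properties:

- $\Psi g\le M\int g$ for every bounded $g\ge0$ vanishing outside $E_M$;
- on $E_M$, for $|y|\le\rho$, the differences $m(\bar x+y,v)-m(\bar x+y,\bar u)$ and $f_i(\bar x+y,v)-f_i(\bar x+y,\bar u)$, and their $y$-derivatives, are bounded by $M$.

The first property implies that $\Lambda_iw=\int\lambda_iw$ when $w$ vanishes outside $E_M$.

*The state.* Fix $0<\delta\le\min\{\rho,\eta\}$, to be chosen small independently of $A$, $B$ and $k$, and write $\omega=\omega(\delta)$. Put
$$N_B(y):=m(\bar x+y,u_B)-\bar m-\bar m_xy,$$
so that the state equation reads $Ly=N_B(y)$, and $N_B(0)=1_B\Delta m$. For $\|y\|,\|y'\|\le\delta$ and $B,B'\subset A$,
$$|N_B(y)|\le\omega|y|+M1_B,\qquad|N_B(y)-N_{B'}(y')|\le(\omega+M1_B)|y-y'|+M1_{B\triangle B'}.\tag{8}$$
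Define
$$Sg:=K\big((\omega+M1_A)g\big),\qquad p:=1+2MK1_A,\qquad p_0:=1+2M\|K\|.$$
Then $1\le p\le p_0$ everywhere, and $p\le\frac32$ on $A$. If $\omega\|K\|p_0\le\frac34$, it follows that
$$Sp\le\omega\|K\|p_0+\tfrac32MK1_A\le\tfrac34p.\tag{9}$$
Set $\sigma=\delta/(4p_0)$. By (8) and (9), the map $y\mapsto k+GN_B(y)$ takes $\{y:|y|\le4\sigma p\}$ into itself, and is a contraction there for the norm $\|y/p\|$. Its fixed point $y$ lies in $X$, has $\|y\|\le\delta$, and satisfies $Ly=(I-Q)N_B(y)$. Define $W_i$ as in (i) for $i\le q$, and put $W_i:=\Lambda_iN_B(y)$ for $i>q$. This proves (i).

*The remainder.* Apply $\Psi$ to $|y|\le|k|+K(\omega|y|+M1_B)$. If $\kappa\omega\le\frac12$, this gives
$$\Psi|y|\le2\|\Psi\|\,\|k\|+2\kappa M^2|B|.\tag{10}$$
For $i\le q$ we have $F_i'y=F_i'k+\Lambda_iN_B(y)$, and
$$\Big|W_i-F_i'y-\int_B\Delta f_i\Big|\le2\omega\Psi|y|+M\delta|B|.$$
For every $i$, (8) gives
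$$\Big|\Lambda_iN_B(y)-\int_B\lambda_i\Delta m\Big|\le\omega\Psi|y|+M^2\delta|B|.$$
Together with (10), these prove (ii) when $\delta$ is small.

*Continuity.* Let $y'$ correspond to $(k',B')$, and put $g=|k-k'|+MK1_{B\triangle B'}$. By (8), $|y-y'|\le g+S|y-y'|$, so by (9), $|y-y'|\le\sum_{j\ge0}S^jg$. Each term satisfies both
$$\Psi S^jg\le\big(\kappa(\omega+M)\big)^j\Psi g\qquad\text{and}\qquad\Psi S^jg\le(\tfrac34)^j\|g\|\,\Psi p.$$
As $(k',B')\to(k,B)$, $\Psi g\to0$ and $\|g\|$ stays bounded. Dominated convergence of the series gives $\Psi|y-y'|\to0$. Finally, (8) and the choice of $\psi$ give
$$|W(k,B)-W(k',B')|\le C\big(\Psi|y-y'|+|B\triangle B'|\big),$$
which proves (iii). □

*Proof of Lemma 4.* First let $t=\frac12$. Since $[\cdot]\le\|\cdot\|$, the function $w$ may be taken simple. Partition $E$ into finitely many sets $A_i$ on which $w$ is constant and $\int_{A_i}|g|<\epsilon/2$. By (H), choose $B_i\subset A_i$ so that the functions $h_i:=1_{B_i}-\frac121_{A_i}$ satisfy $\sum_i[h_iw]<\epsilon/2$. Replacing $B_i$ by $A_i\setminus B_i$ reverses the sign of $h_i$. Choose these signs in turn, so that every partial sum of the numbers $\int h_ig$ has modulus less than $\epsilon/2$. Then $B=\bigcup B_i$ will do.

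To pass from $t$ to $t/2$, take a set $B$ for $t$, and apply the first case to $1_Bw$ and $1_Bg$ to obtain $B'$. The identity
$$1_{B\cap B'}-\tfrac t2=(1_{B'}-\tfrac12)1_B+\tfrac12(1_B-t)$$
completes the induction. □

## REFERENCES

1. E. Casas, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Control Optim. **35** (1997), 1297–1327.

2. A. V. Chernov, *Pointwise estimation of the difference of the solutions of a controlled functional operator equation in Lebesgue spaces*, Mat. Zametki **88** (2010), 288–302.

3. B. D. Craven, *Pontryagin principle in abstract spaces*, J. Integral Equations Appl. **20** (2008), 379–392.

4. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

5. A. D. Ioffe and V. M. Tikhomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam (1979).

6. X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston (1995).

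7. A. S. Matveev, *On the abstract theory of the optimal control of systems with distributed parameters*, Siberian Math. J. **29** (1988), 73–83.

8. J.-P. Penot, *The drop theorem, the petal theorem and Ekeland's variational principle*, Nonlinear Anal. **10** (1986), 813–822.

9. M. Popov and B. Randrianantoanina, *Narrow Operators on Function Spaces and Vector Lattices*, De Gruyter, Berlin (2013).

10. H. P. Rosenthal, *On relatively disjoint families of measures, with some applications to Banach space theory*, Studia Math. **37** (1970), 13–36.

11. A. R. Schep, *Positive diagonal and triangular operators*, J. Operator Theory **3** (1980), 165–178.

12. K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press (1999).

13. A. R. Sourour, *Characterization and order properties of pseudo-integral operators*, Pacific J. Math. **99** (1982), 145–158.

14. V. I. Sumin, *Controlled Volterra functional equations and the contraction mapping principle*, Trudy Inst. Mat. Mekh. UrO RAN **25** (1) (2019), 262–278.

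15. N. Tauchnitz, *Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints*, arXiv:2007.09692 (2020).

16. D. Wachsmuth, *Optimal control problems with $L^0(\Omega)$ constraints: maximum principle and proximal gradient method*, arXiv:2201.05360 (2022).

17. V. A. Yakubovich, *On the abstract theory of optimal control. I*, Siberian Math. J. **18** (1977), 487–504.

18. K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc. **72** (1952), 46–66.
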